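\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{df}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Efficiency without interaction: periodic privacy mechanisms and sphere packings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study efficiency under $\alpha$-local differential privacy when the data are collected in one round, so that the mechanism cannot be tuned to the parameter. For a location model on $\R^d$ whose density has bounded variation (and the symmetries of the cube if $d\ge2$), the asymptotic minimax constant over large cubes is $d^2/\cJ$. Here $\cJ$ is the supremum of the trace of the Fisher information over mechanisms that add noise modulo a lattice. We analyze $\cJ$ for the Gaussian mean in every dimension. Uniformly in $d$, the information of the best tuned mechanism exceeds $\cJ$ by a factor that tends to $1$ as $\alpha\to\infty$, and lies between $1.73$ and $2.14$ for small $\alpha$. For fixed $d$ and $\alpha\to\infty$, we obtain an expansion of $d-\cJ$ that contains the optimal sphere packing density of $\R^d$. Optimal mechanisms on large tori concentrate on asymptotically densest packings, and the $E_8$ and Leech lattices give mechanisms that are optimal to the order of the expansion. For $d=1$ and sufficiently small $\alpha$, we identify the optimal mechanism exactly. Finally, for the uniform law on $[0,\theta]$ and the error on $\log\theta$, one round costs exactly a factor $4$ at every $\alpha$.
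\end{abstract}

\noindent\textit{MSC2020 subject classifications: Primary 62F12, 68P27; secondary 62C20, 52C17}

\tableofcontents

\section{Introduction}

Under local differential privacy (LDP), each individual randomizes their own record before anyone else sees it. A parameter $\alpha>0$ limits how much the released value may depend on the record. Minimax rates under this constraint have been studied intensively since \cite{DJW}, and attention has now turned to exact constants.

In a regular model with a scalar parameter, Steinberger \cite{Ste} proved that the best asymptotic variance is the inverse of the largest Fisher information allowed by an $\alpha$-LDP mechanism. Amorino and Gloter \cite{AG} extended the staircase mechanisms of \cite{KOV} to continuous sample spaces through a factorization theorem. They deduced that the maximum is attained, and that as $\alpha\to0$ it is governed by the $L^1$ information of \cite{DR}; see also \cite{AG2}. For a Gaussian mean and $\alpha\le1.04$, randomized response applied to the sign of $X-\theta$ is exactly optimal \cite{KS}. For testing two hypotheses on a finite alphabet, optimal mechanisms are described in \cite{GNCI}.

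These mechanisms depend on the parameter that one wishes to estimate. They are used in a second round, after a first group of individuals has supplied a preliminary estimate. When the mechanism must be fixed before any data arrive, the theory gives a lower bound on the variance that need not be attainable. A binomial example in \cite{Ste} already shows that no single mechanism is optimal at all parameter values.

Much less is known about one round. Exact optima have been found in some symmetric problems, such as frequency estimation \cite{YB} and unbiased estimation of a unit vector \cite{AFT}. For a Gaussian mean, Joseph, Kulkarni, Mao and Wu \cite{JKMW} gave a one-round protocol, based on reduction modulo a period, which is rate optimal up to logarithmic factors. For one-bit messages without privacy, Kipnis and Duchi \cite{KD} showed that non-adaptive queries made of boundedly many intervals cannot be uniformly efficient. Non-adaptive one-bit protocols with optimal rates were obtained recently in \cite{Miao,LS}, the first of these using periodic queries. None of these works identifies the efficiency bound for one-round private estimation of a Gaussian mean.

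\subsection{Our contribution}

We ask what replaces the maximal Fisher information when interaction is forbidden, and what the optimal mechanisms look like.

Our starting point is the representation of \cite{AG}, in which a mechanism is a measure on functions $r$ with values in $[1,e^\alpha]$. In a location model this measure must serve all translates of the density at once. Theorem \ref{th:var} shows that the problem then reduces to choosing a single periodic function $r$. Under a mild assumption on the density, and as the sample size and then the parameter cube grow, the minimax constant is $d^2/\cJ$, where
\[
\cJ=\sup_r\frac{\av{|\nabla u_r|^2/u_r}}{\av r},\qquad u_r(\theta)=\E_\theta[r(X)],
\]
and $\av\cdot$ denotes the mean over a period. We then prove three results on the value $\cJ_d(\alpha)$ of this problem for the model $\mathcal N(\theta,I_d)$.

The first compares $\cJ_d(\alpha)$ with the information of the best mechanism tuned to $\theta$ (Theorem \ref{th:price}). The ratio is bounded by an absolute constant. Uniformly in the dimension, it tends to $1$ as $\alpha\to\infty$ and lies in $[1.73,2.14]$ for small $\alpha$. Thus interaction is valuable under strong privacy, and its advantage disappears under weak privacy however large $d$ is.

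The second connects private estimation with sphere packing (Theorem \ref{th:pack}). Let $s=4\alpha/(d+2)$ and let $\Delta_d$ be the largest density of a packing of equal balls in $\R^d$. For fixed $d$ and $\alpha\to\infty$,
\begin{equation}\label{eq:intro}
d-\cJ_d(\alpha)=\Big(\frac d2\Big)^{\frac2{d+2}}e^{-s/2}\Big(s+d\log\frac{s}{2\pi}+c_d+\frac2{\Delta_d}+o(1)\Big),
\end{equation}
with an elementary constant $c_d$. Every periodic packing gives a mechanism, and optimal mechanisms on large tori in turn give asymptotically densest packings. The key idea for the converse is that an optimal $r$ can exceed $1$ only where a certain estimator has small risk. A two-point testing bound forces such points to be either very close or far apart.

The third is an exact solution for $d=1$ and $\alpha$ below some positive threshold (Theorem \ref{th:exact}). The optimal $r$ equals $e^\alpha$ on one interval per period and $1$ elsewhere. The cost of one round tends to $2.134\ldots$ as $\alpha\to0$.

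Theorem \ref{th:var} does not require a regular model. We use it for the uniform law studied in \cite{AG}, and find that one round costs exactly a factor $4$ for every $\alpha$ (Proposition \ref{pr:unif}).

We do not identify the exact Gaussian optimum for intermediate $\alpha$ or for $d\ge2$, and the threshold in Theorem \ref{th:exact} is not explicit.

\medskip
The paper is organized as follows. Section \ref{s:pb} sets up the problem and Section \ref{s:var} gives the variational formula. Section \ref{s:gauss} is devoted to the Gaussian model and Section \ref{s:unif} to the uniform law. Section \ref{s:impl} discusses implementation and open questions. The longer proofs are in Appendices \ref{a:var}--\ref{a:exact}.

\section{Problem formulation}\label{s:pb}

The private data are $X_i=\theta+\xi_i$, $1\le i\le n$, where the $\xi_i$ are i.i.d.\ with a known density $p$ on $\R^d$. We make the following assumption.
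\begin{itemize}
\item[(H)] The distributional gradient of $p$ is a finite measure. If $d\ge2$, then $p$ is invariant under permutations and sign changes of the coordinates.
\end{itemize}
A Markov kernel $Q$ from $\R^d$ to a Polish space is $\alpha$-LDP if $Q(A\mid x)\le e^\alpha Q(A\mid x')$ for all $A,x,x'$. Throughout, $\kappa=e^\alpha-1$ and $\tau=\tanh(\alpha/2)$.

\begin{df}
A one-round protocol consists of a public random variable $U$, independent of the data, and of $\alpha$-LDP kernels $Q_1^U,\dots,Q_n^U$. Given $U$ and the data, the public variables $Z_i\sim Q_i^U(\cdot\mid X_i)$ are independent. The minimax risk is
\[
\mathcal R_n(T)=\inf\ \sup_{\theta\in[-T,T]^d}\E_\theta\big[|\hat\theta-\theta|^2\big],
\]
where the infimum is over all one-round protocols and all estimators based on $(U,Z_1,\dots,Z_n)$.
\end{df}

Let $C$ be the set of measurable functions $r:\R^d\to[1,e^\alpha]$, identified when equal almost everywhere. We need the first step of the factorization in \cite[Appendix C]{AG}. Every $\alpha$-LDP kernel has a jointly measurable density, and dividing it by its essential infimum in $x$ gives
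\begin{equation}\label{eq:fact}
Q(dz\mid x)=r_z(x)\,\mu(dz)\quad\text{for a.e. }x,
\end{equation}
where $r_z\in C$ and $\mu$ is a sub-probability measure.

For $r\in C$, set $u_r(\theta)=\E[r(\theta+\xi)]$. By (H), $u_r$ is Lipschitz, uniformly in $r$, and it takes values in $[1,e^\alpha]$. The public variable has density $u_{r_z}(\theta)$ with respect to $\mu$. Hence its Fisher information matrix $I_\theta(Q)$ exists for almost every $\theta$, and
\begin{equation}\label{eq:fisher}
\tr I_\theta(Q)=\int\frac{|\nabla u_{r_z}(\theta)|^2}{u_{r_z}(\theta)}\,\mu(dz),\qquad \int u_{r_z}(\theta)\,\mu(dz)=1.
\end{equation}
In the Gaussian model this holds for every $\theta$.

\section{Main results: a variational formula}\label{s:var}

We first introduce the mechanisms that will turn out to be sufficient.

\begin{df}
A profile is a function $r\in C$ that is periodic with respect to a full-rank lattice $\Gamma$. The associated periodic mechanism $q^r$ draws $W$ on the torus $\R^d/\Gamma$ with density proportional to $r$, and releases $Z=X-W \bmod\Gamma$.
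\end{df}

The density of $Z$ given $X=x$ is proportional to $r(x-z)$, with a constant that does not depend on $x$. So $q^r$ is $\alpha$-LDP. Its Fisher information does not depend on $\theta$, and has trace
\[
\cI(r)=\frac{\av{|\nabla u_r|^2/u_r}}{\av r}.
\]
Let $\cJ$ be the supremum of $\cI(r)$ over all profiles and all lattices. It is finite by (H), and positive because the characteristic function of $p$ does not vanish near the origin.

\begin{thm}\label{th:var}
Assume (H) and let $\alpha>0$. Then $\limsup_n n\mathcal R_n(T)\le d^2/\cJ$ for every $T>0$, and
\[
\lim_{T\to\infty}\ \liminf_{n\to\infty}\ n\mathcal R_n(T)=\frac{d^2}{\cJ}.
\]
\end{thm}

The proof is in Appendix \ref{a:var}. In the protocol constructed there, all but an arbitrarily small fraction of the individuals use a periodic mechanism. The others report coarse information that lifts the estimate from the torus to $\R^d$. The statistician combines the two only after all the data have been released.

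\section{Main results: the Gaussian model}\label{s:gauss}

In this section $p=\varphi$ is the standard Gaussian density on $\R^d$, and we write $\cJ_d(\alpha)$ for $\cJ$. Without privacy, the trace of the information is $d$.

We will use a Bayesian reading of $\cI(r)$. Let $W$ have density proportional to $r$ on the torus, and let $Y=W+\xi$. Then $\nabla u_r/u_r=-\E[\xi\mid Y=\cdot\,]$. This gives a periodic form of Brown's identity \cite{Brown}:
\begin{equation}\label{eq:brown}
d-\cI(r)=\min_t\ \E|t(Y)+\xi|^2=\min_t\frac{\av{rR_t}}{\av r},\qquad R_t(x)=\E|t(x+\xi)+\xi|^2 .
\end{equation}
The minimum is over bounded measurable periodic vector fields, and is attained at $t=\nabla u_r/u_r$. Note that $R_t$ is the quadratic risk of the estimator $y\mapsto y+t(y)$ of a Gaussian mean.

\subsection{The price of one round}

The information available to a mechanism tuned to the true parameter is
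\[
\cJ_d^{\rm int}(\alpha)=\sup_Q\ \tr I_\theta(Q),
\]
where the supremum is over all $\alpha$-LDP kernels. It does not depend on $\theta$. For $d=1$, its inverse is the optimal asymptotic variance of sequentially interactive protocols \cite{Ste}. In any dimension, the chain rule for Fisher information and the van Trees inequality bound the asymptotic minimax constant of those protocols below by $d^2/\cJ^{\rm int}_d$. We call $\Pi_d(\alpha)=\cJ_d^{\rm int}(\alpha)/\cJ_d(\alpha)\ge1$ the price of one round. Define
\[
c_*=\max_{\omega>0}\ \frac{8\omega^2}{\pi^2}\sum_{k=1,3,5,\dots}e^{-k^2\omega^2}=0.2982\ldots,
\]
the maximum being attained at $\omega_*=0.9986\ldots$

\begin{thm}\label{th:price}
\begin{enumerate}
\item For all $d\ge1$ and $\alpha>0$,
\[
c_*\tau^2\le\cJ_d(\alpha)\le\frac{\kappa^2}{4e},\qquad \frac2\pi\tau^2\le\cJ_d^{\rm int}(\alpha)\le\frac{\kappa^2}{2\pi}.
\]
Hence, as $\alpha\to0$ and uniformly in $d$, we have $\frac{2e}\pi-o(1)\le\Pi_d(\alpha)\le\frac2{\pi c_*}+o(1)$. The two constants are $1.7305\ldots$ and $2.134\ldots$
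\item As $\alpha\to\infty$, uniformly in $d$, both $\cJ_d(\alpha)$ and $\cJ_d^{\rm int}(\alpha)$ are equivalent to $d(1-e^{-2\alpha/d})$. In particular, $\sup_d\Pi_d(\alpha)\to1$.
\item $\sup_{d,\alpha}\Pi_d(\alpha)<\infty$.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{a:price}.

\begin{rem}
Point 2 is a private counterpart of the absence of rate loss in Gaussian Wyner--Ziv coding \cite{WZ}. Its proof borrows the random lattice argument of that literature \cite{Loe,ZSE}. The uniformity in $d$ concerns the asymptotic constants: in Theorem \ref{th:var}, the sample size tends to infinity with $d$ fixed.
\end{rem}

\subsection{Low privacy and sphere packings}

A periodic packing is a finite union $\cP$ of cosets of a lattice, whose points are at mutual distance at least $2$. Its density $\Delta(\cP)$ is the fraction of space covered by the unit balls centered on $\cP$. The supremum of these densities is the sphere packing constant $\Delta_d$ \cite{CS}. Let $\omega_d$ be the volume of the unit ball, and set
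\[
s=\frac{4\alpha}{d+2},\qquad c_d=2\log\omega_d+\frac{2d}{d+2}\log\frac d2,\qquad \varrho_\alpha^2=\Big(\frac d2\Big)^{\frac2{d+2}}s\,e^{-s/2},
\]
\[
\cL(\alpha,\Delta)=\Big(\frac d2\Big)^{\frac2{d+2}}e^{-s/2}\Big(s+d\log\frac s{2\pi}+c_d+\frac2\Delta\Big).
\]
To a periodic packing $\cP$ we associate the profile $r_\cP$. It equals $e^\alpha$ on the balls of radius $\varrho_\alpha$ centered on $(1+\alpha^{-1/2})\sqrt s\,\cP$, and $1$ elsewhere.

\begin{thm}\label{th:pack}
Fix $d\ge1$ and let $\alpha\to\infty$.
\begin{enumerate}
\item For every periodic packing $\cP$, we have $d-\cI(r_\cP)=\cL(\alpha,\Delta(\cP))+o(e^{-s/2})$.
\item We have $d-\cJ_d(\alpha)=\cL(\alpha,\Delta_d)+o(e^{-s/2})$.
\item Let $r_\alpha$ maximize $\cI$ among $L_\alpha\Z^d$-periodic profiles, with $L_\alpha$ large enough that $\cI(r_\alpha)\ge\cJ_d(\alpha)-e^{-\alpha}$. Then $r_\alpha=1$ a.e.\ outside a periodic family of sets of diameter $O(\varrho_\alpha)$. There are disjoint balls of a common radius $(1-o(1))\sqrt s$, one centered in each of these sets, and the density of this packing tends to $\Delta_d$.
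\end{enumerate}
\end{thm}

The proof is in Appendix \ref{a:pack}, and the existence of $r_\alpha$ follows from Lemma \ref{le:cube}.

\begin{rem}
The hexagonal, face-centered cubic, $E_8$ and Leech lattices are densest packings in dimensions $2$, $3$, $8$ and $24$; see \cite{CS,Hales,Via,CKMRV}. In these dimensions and for $d=1$, the expansion \eqref{eq:intro} is therefore explicit, and the corresponding mechanisms attain it. Conversely, $\Delta_d$ can be read off from the function $\cJ_d$. A formula for the one-round efficiency bound in dimension $d$, valid for all $\alpha$, would thus determine the sphere packing constant of $\R^d$. The numerical effect of the packing is small: it changes the loss $d-\cJ_d$ by a relative amount of order $1/\alpha$.
\end{rem}

\subsection{High privacy: an exact solution on the line}

For small $\alpha$, the optimal profile is no longer made of isolated small balls, and a different argument is needed.

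\begin{thm}\label{th:exact}
Let $d=1$. There is $\bar\alpha>0$ such that, for $0<\alpha\le\bar\alpha$, the supremum $\cJ_1(\alpha)$ is attained by a profile that is unique up to translation. It has the form
\[
r=1+(e^\alpha-1)\mathbf 1_{[0,\ell_\alpha)+L_\alpha\Z},\qquad \ell_\alpha,\ L_\alpha-\ell_\alpha\in[2.9,3.2].
\]
As $\alpha\to0$, both $\ell_\alpha$ and $L_\alpha-\ell_\alpha$ tend to $\pi/\omega_*=3.1459\ldots$, and
\[
\cJ_1(\alpha)\sim\frac{c_*\alpha^2}4,\qquad \Pi_1(\alpha)\to\frac2{\pi c_*}=2.134\ldots
\]
\end{thm}

\begin{rem}
The proof, in Appendix \ref{a:exact}, treats the jumps of $r$ as a chain of interacting particles of alternating signs. Bounding the gaps and then comparing the forces across them is a familiar strategy for crystallization in one dimension; see \cite{Ven}, and \cite{BKN} for alternating chains. Here the number of particles is free, and for $\alpha>0$ the energy is not a sum over pairs.
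\end{rem}

\section{Application to the uniform law}\label{s:unif}

Let $X$ be uniform on $(0,\theta]$. Then $\log X$ follows a location model with parameter $\vartheta=\log\theta$ and density $p(x)=e^x\mathbf 1_{x<0}$. This model is not regular, but it satisfies (H).

\begin{prop}\label{pr:unif}
For every $\alpha>0$, we have $\cJ=\frac{(e^\alpha-1)^2}{4e^\alpha}$. The one-round minimax constant for $\log\theta$, in the sense of Theorem \ref{th:var}, is therefore $\frac{4e^\alpha}{(e^\alpha-1)^2}$.
\end{prop}

\begin{proof}
Put $b=e^\alpha$ and $u=u_r$. Then $u'=r-u$ almost everywhere. Expanding $(r-1)(b-r)\ge0$ gives
\[
u'^2\le(b-u)(u-1)+(b+1-2u)u'.
\]
After division by $u$, the last term is the derivative of a periodic function and has mean zero. Moreover $(b-u)(u-1)\le u^2(b-1)^2/(4b)$, with equality at $\bar u=2b/(b+1)$. Since $\av u=\av r$, we obtain $\cI(r)\le(b-1)^2/(4b)$.

Now let $r$ equal $b$ on a fraction $1/(b+1)$ of each period, and $1$ elsewhere. Then $\av r=\bar u$, and $u\to\bar u$ uniformly as the period tends to zero. Hence $\cI(r)\to(b-\bar u)(\bar u-1)/\bar u^2=(b-1)^2/(4b)$.
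\end{proof}

\begin{rem}
The estimator of \cite[Section 5.2]{AG} has asymptotic variance $e^\alpha/(e^\alpha-1)^2$ on the logarithmic scale when its preliminary value equals $\theta$. No mechanism has more information at almost every point. Indeed, by \eqref{eq:fisher}, $I_\vartheta(Q)$ is the variance of $r_Z(\vartheta)/u_{r_Z}(\vartheta)$. This ratio has mean $1$ and values in $[1/b,b]$, so its variance is at most $(b-1)^2/b$. The price of one round is thus exactly $4$, at every privacy level.
\end{rem}

\section{Implementation and open questions}\label{s:impl}

When $\cP$ is a lattice, the mechanism of Theorem \ref{th:pack} is simple to run. The noise $W$ is a mixture of the uniform law on the torus and the uniform law on one ball. The individual subtracts $W$ and reduces modulo the scaled lattice. The mechanism of Theorem \ref{th:exact} is the same, with an interval in place of the ball. In both cases the estimator is the one-step estimator \eqref{eq:onestep}.

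Two questions remain. We expect one interval per period to be optimal for every $\alpha$ when $d=1$, but have not proved it. For $d\ge2$ and $\alpha\to0$, we do not know whether profiles depending on a single coordinate are asymptotically optimal. This would give the price $2.134\ldots$ in every dimension.

\appendix

\section{Proof of Theorem \ref{th:var}}\label{a:var}

We begin by comparing arbitrary elements of $C$ with periodic ones.

\begin{lem}\label{le:cube}
\begin{enumerate}
\item As $L\to\infty$, uniformly in $r\in C$ and in the cube $K$ of side $L$,
\[
\int_K\Big(\frac{|\nabla u_r|^2}{u_r}-\cJ u_r\Big)\le o(L^d).
\]
\item The supremum of $\cI$ over $L\Z^d$-periodic profiles tends to $\cJ$ as $L\to\infty$. It is attained when $p=\varphi$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\tilde r$ be the periodic extension of $r|_K$. At almost every point of $K$ at distance more than $\sqrt L$ from its boundary,
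\[
|u_r-u_{\tilde r}|+|\nabla u_r-\nabla u_{\tilde r}|\le e^\alpha\int_{|x|>\sqrt L}\big(p(x)\,dx+|\nabla p|(dx)\big)=o(1).
\]
The remaining points have volume $o(L^d)$, and all the functions involved are uniformly bounded. So replacing $r$ by $\tilde r$ changes $\int_K|\nabla u|^2/u$ and $\int_Ku$ by $o(L^d)$. Point 1 follows from $\cI(\tilde r)\le\cJ$.

If $r$ is itself a profile, the same comparison gives $\cI(\tilde r)\to\cI(r)$. This proves the convergence in Point 2. For $p=\varphi$, the map $\cI$ is weak-$\star$ continuous on the weak-$\star$ compact set of $L\Z^d$-periodic profiles, so it has a maximum.
\end{proof}

\paragraph{Lower bound.}
Fix a $\mathcal C^1$ density $\pi$ supported in $[-1,1]^d$, with $I(\pi)=\int|\nabla\pi|^2/\pi<\infty$. Let $\pi_T=T^{-d}\pi(\cdot/T)$. Tile the space by cubes of side $\sqrt T$. On each of them $\pi_T$ varies by $O(T^{-d-1/2})$, so Lemma \ref{le:cube} gives
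\[
\sup_{r\in C}\int\pi_T\Big(\frac{|\nabla u_r|^2}{u_r}-\cJ u_r\Big)\le\varepsilon_T,\qquad 0\le\varepsilon_T\to0.
\]
Integrating against $\mu$ and using \eqref{eq:fisher}, we get $\int\pi_T\tr I_\theta(Q)\,d\theta\le\cJ+\varepsilon_T$ for every $\alpha$-LDP kernel $Q$.

Given $U$, the public variables are independent with densities Lipschitz in $\theta$, so their informations add. The van Trees inequality \cite{GL} states that the Bayes risk is at least $d^2$ divided by the sum of the prior information and the averaged trace of the sample information. Applying it conditionally on $U$ yields
\[
\mathcal R_n(T)\ge\frac{d^2}{n(\cJ+\varepsilon_T)+I(\pi)/T^2}.
\]

\paragraph{Upper bound.}
Fix $T$, a number $\gamma\in(0,1)$, and a profile $r$ with $\cI(r)>0$. Choose $0<\omega\le1/T$ such that $\E e^{i\omega\xi^{(k)}}\ne0$ for each coordinate $k$.

Split $\lfloor\gamma n\rfloor$ individuals into $2d$ groups. Each of them releases a sign with conditional mean $\tau\cos(\omega X^{(k)})$ or $\tau\sin(\omega X^{(k)})$, according to the group. This is $\alpha$-LDP. The group means give unbiased estimates of the numbers $e^{i\omega\theta_k}$, which determine $\theta\in[-T,T]^d$ in a Lipschitz way. Minimum distance estimation therefore gives $\tilde\theta$ with $\sup_\theta\E_\theta|\tilde\theta-\theta|^4=O(n^{-2})$.

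Suppose first that $d=1$. The remaining $n'$ individuals use $q^r$. With $u=u_r$, $t=\nabla u/u$ and $I=\cI(r)$, set
\begin{equation}\label{eq:onestep}
\hat\theta=\tilde\theta+\frac{I^{-1}}{n'}\sum_{i}t(\tilde\theta-Z_i).
\end{equation}
Condition on $h=\tilde\theta-\theta$. The function $t$ is bounded, and $u$ is Lipschitz and periodic, so the translates of $u$ are differentiable in $L^1$. Hence
\[
\E_\theta[t(\tilde\theta-Z)\mid h]=\frac{\av{t\,u(\cdot-h)}}{\av r}=-Ih+o(|h|),\qquad \E_\theta[tt^\top(\tilde\theta-Z)\mid h]=I+O(|h|).
\]
The conditional bias of $\hat\theta$ is $O(|h|)$, and is $o(|h|)$ as $h\to0$. By the fourth moment bound, its mean square is $o(1/n)$. The mean conditional variance is $(1+o(1))\tr(I^{-1})/n'$. Both estimates are uniform in $\theta$.

For $d\ge2$, each of the $n'$ individuals draws a uniform signed permutation $g$, uses $q^{r\circ g}$, and also releases $g$. By (H), the information matrix is $I=(\cI(r)/d)I_d$. The same computation applies, with the field $t$ of the profile $r\circ g$.

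In all cases $\limsup_n n\mathcal R_n(T)\le d^2/((1-\gamma)\cI(r))$. We conclude by letting $\gamma\to0$ and $\cI(r)\to\cJ$. \qed

\section{Proof of Theorem \ref{th:pack}}\label{a:pack}

All asymptotic notation refers to $\alpha\to\infty$ with $d$ fixed. For $M>0$, define
\[
\Xi(M)=\int_{\R^d}|y|^2\frac{M\varphi(y)}{1+M\varphi(y)}\,dy .
\]

\subsection{Two technical lemmas}

The first lemma computes the information of a profile made of small, distant pieces.

\begin{lem}\label{le:dec}
Let $r=1+\sum_j\nu_j$ be a profile, where the $\nu_j\ge0$ are nonzero and are permuted by the period lattice. Assume that their supports have diameter at most $\eta=\alpha^{O(1)}e^{-s/4}$ and mutual distances at least $(2-o(1))\sqrt s$. Let $M_j=\int\nu_j$, and let $V_j$ be the trace of the covariance of the density $\nu_j/M_j$. If $\nu_1,\dots,\nu_N$ represent the pieces modulo the lattice, then
\begin{equation}\label{eq:dec}
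\int_{\rm cell}\frac{|\nabla u_r|^2}{u_r}\le\sum_{j=1}^N\big[M_j(d-V_j)-\Xi(M_j)\big]+o(N).
\end{equation}
For $r=r_\cP$, with $\cP$ fixed, \eqref{eq:dec} is an equality.
\end{lem}

\begin{proof}
Write $b_j=\varphi*\nu_j$, so that $u_r=1+\sum_jb_j$. Note that $M_j\le\kappa\omega_d\eta^d\le\alpha^{O(1)}e^{s/2}$.

\emph{Step 1: one piece.} We drop the index $j$, and place the barycenter of $\nu$ at the origin. We have
\[
\int\frac{|\nabla b|^2}{1+b}=\int\frac{|\nabla b|^2}{b}-\int|\nabla\log b|^2\frac b{1+b}.
\]
Let $W\sim\nu/M$, $Y=W+\xi$ and $\delta(y)=\E[W\mid Y=y]=y+\nabla\log b(y)$. The first integral on the right is
\[
M\big(d-\E|W-\delta(Y)|^2\big)=M\big(d-V+\E|\delta(Y)|^2\big).
\]
The Jacobian of $\delta$ is the posterior covariance, whose norm is at most $\eta^2$. As $\delta(Y)$ is centered, $M\E|\delta(Y)|^2=O(M\eta^4)=o(1)$.

For the second integral, we have $|\nabla\log b(y)+y|\le\eta$ and $|\log(b(y)/M\varphi(y))|\le\eta(1+|y|)$. So it differs from $\Xi(M)$ by at most a constant times
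\[
\eta\int(1+|y|)^3\min\big\{1,M\varphi(y)e^{\eta(1+|y|)}\big\}\,dy\le\eta\,\alpha^{O(1)}=o(1).
\]
Thus, uniformly in $j$,
\begin{equation}\label{eq:one}
\int\frac{|\nabla b_j|^2}{1+b_j}=M_j(d-V_j)-\Xi(M_j)+o(1).
\end{equation}

\emph{Step 2: upper bound.} Since $u_r\ge1+b_j\ge1$,
\[
\frac{|\nabla u_r|^2}{u_r}\le\sum_j\frac{|\nabla b_j|^2}{1+b_j}+\sum_{j\ne k}(\nabla b_j\cdot\nabla b_k)_+ .
\]
For points $x,x'$ at distance $\ell$, the substitution $y=(x+x')/2+z$ gives
\[
\int\big(\nabla\varphi(y-x)\cdot\nabla\varphi(y-x')\big)_+dy=\frac{e^{-\ell^2/4}}{(2\pi)^d}\int\Big(|z|^2-\frac{\ell^2}4\Big)_+e^{-|z|^2}dz=O(e^{-7\ell^2/16}),
\]
where we used $a_+\le e^{3a/4}$. The supports are $(2-o(1))\sqrt s$-separated. Hence, for each $j$,
\[
\sum_{k\neq j}\int(\nabla b_j\cdot\nabla b_k)_+\le e^{s-7s/4+o(s)}=o(1).
\]
Integrating over a cell and using \eqref{eq:one} proves \eqref{eq:dec}.

\emph{Step 3: the profile $r_\cP$.} Let $D_j$ be the Voronoi cell of the $j$-th center. It has diameter $O(\sqrt s)$ and contains the ball of radius $(1+\alpha^{-1/2})\sqrt s$ about that center. Its points are at least this far from every other center. At that distance, $M_j\varphi\le\alpha^{O(1)}e^{-s/\sqrt\alpha}$, which is smaller than every power of $1/\alpha$. The same is therefore true of $e_j=\sum_{k\ne j}b_k$ and $\nabla e_j$ on $D_j$, and of $\int_{D_j^c}|\nabla b_j|^2$.

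On $D_j$, the field $t=\nabla b_j/(1+b_j)$ is $O(\sqrt s)$, and
\[
\frac{|\nabla u_r|^2}{u_r}\ge2t\cdot\nabla u_r-|t|^2u_r=\frac{|\nabla b_j|^2}{1+b_j}+2t\cdot\nabla e_j-|t|^2e_j .
\]
Integrating over $D_j$ and using \eqref{eq:one} gives the reverse inequality.
\end{proof}

The second lemma evaluates the resulting loss. Set
\[
\mathcal G(M,c)=\frac d{d+2}\Big(\frac M{\kappa\omega_d}\Big)^{2/d}+\frac{\Xi(M)+c\,d\,\omega_ds^{d/2}}M,\qquad\beta=\Big(\frac d{2\kappa}\Big)^{\frac2{d+2}},
\]
and $\chi(x)=(dx+2x^{-d/2})/(d+2)$. The function $\chi$ is convex on $(0,\infty)$, with unique minimum $\chi(1)=1$. Note also that $\beta=(d/2)^{2/(d+2)}e^{-s/2}(1+O(e^{-\alpha}))$.

\begin{lem}\label{le:eval}
Write $M=\kappa\omega_d(\beta z)^{d/2}$. If $\log z=O(\log\alpha)$ and $c$ is bounded, then
\[
\mathcal G(M,c)=\beta\Lambda\,\chi(z/\Lambda),\qquad\text{where }\Lambda=s+d\log\frac z{2\pi}+c_d+2c+o(1).
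\]
\end{lem}

\begin{proof}
Let $A=2\log(M(2\pi)^{-d/2})$. Substituting the expression of $M$, we find $A=s+d\log(z/2\pi)+c_d+o(1)$. In particular $A\sim s$. With $v=|y|^2/2$,
\[
\Xi(M)=d\,\omega_d\int_0^\infty\frac{(2v)^{d/2}}{1+e^{v-A/2}}\,dv=\frac{d\,\omega_d}{d+2}A^{(d+2)/2}+O(A^{d/2-1}).
\]
The error estimate holds because $(1+e^{x})^{-1}-\mathbf 1_{x<0}$ is odd and decays exponentially. It follows that
\[
\Xi(M)+c\,d\,\omega_ds^{d/2}=\frac{d\,\omega_d}{d+2}\Lambda^{(d+2)/2},\qquad\Lambda=A+2c+o(1).
\]
We conclude by using $1/(\kappa\beta^{d/2})=2\beta/d$.
\end{proof}

\subsection{Proof of Point 1}

Each ball of $r_\cP$ has mass $M=\kappa\omega_d\varrho_\alpha^d$ and variance $V=d\varrho_\alpha^2/(d+2)$. The volume per ball is $v=(1+o(1))\omega_ds^{d/2}/\Delta(\cP)$. By Lemma \ref{le:dec},
\[
d-\cI(r_\cP)=\frac{MV+\Xi(M)+dv+o(1)}{M+v}=\big(1+O(v/M)\big)\,\mathcal G\Big(M,\frac1{\Delta(\cP)}+o(1)\Big),
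\]
and $v/M$ is exponentially small. In Lemma \ref{le:eval} we have $z=s(1+O(e^{-\alpha}))$. Thus $z/\Lambda=1+O(\log\alpha/\alpha)$ and $\Lambda\chi(z/\Lambda)=\Lambda+o(1)$. This proves Point 1.

Taking packings whose densities approach $\Delta_d$, we also obtain
\begin{equation}\label{eq:up}
d-\cJ_d(\alpha)\le\cL(\alpha,\Delta_d)+o(e^{-s/2}).
\end{equation}

\subsection{Proof of Points 2 and 3}

Let $r=r_\alpha$ and $L=L_\alpha$ be as in Point 3, and put $m=d-\cI(r)$. Since $e^{-\alpha}=o(e^{-s/2})$, the bound \eqref{eq:up} also holds for $m$. In particular, $m\le(1+o(1))\beta s$.

\emph{Step 1: where $r$ exceeds $1$.} Let $t=\nabla u_r/u_r$ and $R=R_t$. For every $L\Z^d$-periodic profile $\tilde r$, \eqref{eq:brown} and the optimality of $r$ give
\[
\av{\tilde r(R-m)}\ge\av{\tilde r}\,\big(d-\cI(\tilde r)-m\big)\ge0=\av{r(R-m)}.
\]
So $r$ minimizes this linear functional, and $r=1$ a.e.\ outside $B=\{R\le m\}$.

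\emph{Step 2: a separation property.} Let $x,x'\in B$ be at distance $\ell$, and let $\delta(y)=y+t(y)$. Write $\bar\Phi$ for the standard normal tail. Le Cam's two-point argument gives
\[
2m\ge\int\min\{\varphi(y-x),\varphi(y-x')\}\big(|\delta(y)-x|^2+|\delta(y)-x'|^2\big)dy\ge\ell^2\,\bar\Phi(\ell/2).
\]
If $\ell\le1$, this implies $\ell\le3\sqrt m$. If $\ell>1$, it implies $e^{-\ell^2/8}=O(m)$, and so $\ell^2\ge4s-O(\log\alpha)$.

For large $\alpha$, being at distance at most $1$ is therefore an equivalence relation on $B$. Its classes have diameter $O(\varrho_\alpha)$ and mutual distances at least $(2-o(1))\sqrt s$.

Discard the classes on which $r=1$ a.e., and let $N$ be the number of remaining classes per cell. We have $N\ge1$ because $\cI(r)>0$. Choose one point in each class, periodically. These points are the centers of a packing by balls of radius $(1-o(1))\sqrt s$. If $\Delta\le\Delta_d$ is its density, then
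\begin{equation}\label{eq:vol}
L^d/N=(1-o(1))\,\omega_ds^{d/2}/\Delta .
\end{equation}

\emph{Step 3: comparison.} We apply Lemma \ref{le:dec}, taking for $\nu_j$ the restrictions of $r-1$ to the classes. The left side of \eqref{eq:dec} equals $(d-m)(L^d+\sum_jM_j)$. Hence
\[
\sum_{j=1}^N\big[M_jm-M_jV_j-\Xi(M_j)\big]\ge(d-m)L^d-o(N).
\]
Some index $j$ contributes at least the average. Write $M$ and $V$ for its mass and variance. Among functions with values in $[0,\kappa]$ and mass $M$, the variance is smallest for $\kappa$ times the indicator of a ball. So $V\ge\frac d{d+2}(M/\kappa\omega_d)^{2/d}$. With $c=\min\{1/\Delta,\,1+1/\Delta_d\}$, \eqref{eq:vol} now gives
\[
m\ge\mathcal G(M,c-o(1)).
\]

Write $M=\kappa\omega_d(\beta z)^{d/2}$, and recall that $m\le(1+o(1))\beta s$. The first term of $\mathcal G$ shows that $z=O(s)$. The second shows that $M\ge1/m$, and so $z\ge\alpha^{-O(1)}$. Thus Lemma \ref{le:eval} applies, with $\Lambda\sim s$.

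The inequality $\beta\Lambda\chi(z/\Lambda)\le(1+o(1))\beta s$ forces $z/s\to1$. Since $\chi\ge1$,
\[
m\ge\beta\Lambda=\cL(\alpha,1/c)+o(e^{-s/2}).
\]
As $c\ge1/\Delta_d$, this inequality and \eqref{eq:up} prove Point 2. Together they also force $c\to1/\Delta_d$, that is, $\Delta\to\Delta_d$. This completes the proof of Point 3. \qed

\section{Proof of Theorem \ref{th:price}}\label{a:price}

\paragraph{Point 1.}
A profile may ignore some coordinates, so $\cJ_d$ is nondecreasing in $d$. For $d=1$, take $r$ proportional to $1+\tau f$, where $f(x)=\operatorname{sign}\sin(\omega_*x)$, and put $v=\varphi*f$. Translation by half a period changes $v$ into $-v$. Hence
\[
\cI(r)=\tau^2\av{v'^2/(1-\tau^2v^2)}\ge\tau^2\av{v'^2}=c_*\tau^2,
\]
the last equality being Parseval's identity.

For any profile in any dimension, Parseval's identity and $|k|^2e^{-|k|^2}\le1/e$ give
\[
\av{|\nabla u_r|^2}\le\av{(r-\av r)^2}/e\le\kappa^2/(4e).
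\]
Since $u_r\ge1$ and $\av r\ge1$, the upper bound on $\cJ_d$ follows.

Randomized response on the sign of one coordinate of $X-\theta$ has information $2\tau^2/\pi$, as in \cite{KS}. Finally, for $r\in C$ and a unit vector $e$, we have $e\cdot\nabla u_r(\theta)=\E[(r(\theta+\xi)-1)\,e\cdot\xi]\le\kappa/\sqrt{2\pi}$. By \eqref{eq:fisher}, $\cJ_d^{\rm int}\le\kappa^2/(2\pi)$.

\paragraph{Point 2.}
The score of the public variable is $\E[\xi\mid Z]$, so $\tr I_\theta(Q)=d-\E|\xi-\E[\xi\mid Z]|^2$. The mutual information between $\xi$ and $Z$ is at most $\alpha$. Since the Gaussian law maximizes entropy at a given variance, $\E|\xi-\E[\xi\mid Z]|^2\ge de^{-2\alpha/d}$. Thus
\[
\cJ_d(\alpha)\le\cJ_d^{\rm int}(\alpha)\le d(1-e^{-2\alpha/d})\le2\alpha .
\]
The matching lower bound rests on the following lemma.

\begin{lem}\label{le:wz}
For every $a>0$, $\liminf_{k\to\infty}\cJ_k(ak)/k\ge1-e^{-2a}$.
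\end{lem}

\begin{proof}
Take $D>1/(e^{2a}-1)$, and choose $D<D_1<D_2$ with $(1+D_2)/D<e^{2a}$. Let $W_0$ be uniform on the ball $B\subset\R^k$ of radius $\sqrt{kD}$ about the origin. Put $\rho=\sqrt{k(1+D_1)}$ and $v=\omega_k(k(1+D_2))^{k/2}$.

By Siegel's mean value theorem \cite{Sie}, for $k\ge2$ and every integrable $F\ge0$, there is a lattice $\Gamma$ of covolume $v$ with $\sum_{\gamma\in\Gamma\setminus\{0\}}F(\gamma)\le v^{-1}\int F$. We apply this to
\[
F(\gamma)=P(|W_0-\gamma|\le\rho)+P(|W_0+\xi-\gamma|\le\rho),
\]
for which $v^{-1}\int F=2\big(\frac{1+D_1}{1+D_2}\big)^{k/2}\to0$. With probability tending to one, neither $W_0$ nor $W_0+\xi$ is then within distance $\rho$ of a nonzero lattice point.

Let $B'$ be the set of points of $B$ at distance more than $\rho$ from all nonzero lattice points. Its translates by $\Gamma$ are disjoint, and $|B'|\sim|B|$. Consider the profile $r=1+(e^{ak}-1)\mathbf 1_{B'+\Gamma}$. By the choice of $D_2$, we have $(e^{ak}-1)|B'|/v\to\infty$. So the variable $W$ of \eqref{eq:brown} can be coupled to equal $W_0$ modulo $\Gamma$ with probability tending to one.

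Set $t(y)=-(y-\gamma)/(1+D)$ if $\gamma$ is the only lattice point within distance $\rho$ of $y$. If there is no such point, set $t(y)=0$. We have $|W_0+\xi|^2/k\to1+D$ and $(W_0+\xi)\cdot\xi/k\to1$ in probability. Hence $t(Y)=-(W_0+\xi)/(1+D)$ with probability tending to one, and
\[
\frac{-2t(Y)\cdot\xi-|t(Y)|^2}k\longrightarrow\frac1{1+D}\quad\text{in probability}.
\]
These variables are bounded in $L^2$, because $|t|\le\rho$. By \eqref{eq:brown}, $\liminf\cI(r)/k\ge1/(1+D)$. It remains to let $D$ decrease to $1/(e^{2a}-1)$.
\end{proof}

It suffices to prove Point 2 along sequences with $\alpha\to\infty$ and $d/\alpha\to c\in[0,\infty]$.
\begin{itemize}
\item If $c=0$, products of one-dimensional profiles give $\cJ_d(\alpha)\ge d\,\cJ_1(\alpha/d)$. This is equivalent to $d$ by Theorem \ref{th:pack}.
\item If $0<c<\infty$, use the monotonicity of $\cJ_d$ in $\alpha$, and Lemma \ref{le:wz} with $a$ increasing to $1/c$.
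\item If $c=\infty$, fix $K>0$ and put $k=\lfloor K\alpha\rfloor$. Then $\cJ_d(\alpha)\ge\cJ_k(k/K)\ge(1-o(1))K(1-e^{-2/K})\alpha$. The factor $K(1-e^{-2/K})$ tends to $2$ as $K\to\infty$.
\end{itemize}

\paragraph{Point 3.}
Point 2 bounds $\Pi_d(\alpha)$ for large $\alpha$, and Point 1 bounds it for $\alpha$ in any bounded interval. \qed

\section{Proof of Theorem \ref{th:exact}}\label{a:exact}

Write a profile as $r=\frac{e^\alpha+1}2(1+\tau f)$, where $|f|\le1$ and $f$ has period $L$. With $v=\varphi*f$, set
\[
\mathsf E(f)=\int_0^L\frac{v'^2}{1+\tau v},\qquad\mathsf M(f)=\int_0^L(1+\tau f),\qquad\Lambda_\tau(f)=\frac{\mathsf E(f)}{\mathsf M(f)}.
\]
Then $\cI(r)=\tau^2\Lambda_\tau(f)$. We allow any $\tau\in[0,1/2]$, including $\tau=0$, and put $\Lambda^*_\tau=\sup_f\Lambda_\tau(f)$. Every derivative of $v$ is bounded uniformly in $f$, so $\Lambda_\tau(f)=\Lambda_0(f)+O(\tau)$. Parseval's identity gives
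\begin{equation}\label{eq:range}
\frac8{\pi^2e}\le\Lambda_0^*\le\frac1e .
\end{equation}
All the $O(\cdot)$ terms below have absolute constants. We use the functions
\[
g(x)=e^{-x^2/4},\qquad G=\varphi*\varphi=\frac g{2\sqrt\pi},\qquad\psi(x)=xe^{-x^2/4}.
\]

\subsection{Reduction to stable profiles}

A maximizer is not yet known to exist, so we work with a penalized problem. Call $(f,L)$ \emph{$\varepsilon$-stable} if the following two conditions hold.
\begin{itemize}
\item We have $L\ge1/\varepsilon$ and $\Lambda_\tau(f)\ge\Lambda_\tau^*-\varepsilon$.
\item The pair maximizes $\mathsf E-\lambda\mathsf M-A/L$ over all functions and all periods, for some constants with $|\lambda-\Lambda_\tau^*|\le\varepsilon$ and $0\le A\le\varepsilon L^2$.
\end{itemize}
A maximizer of $\Lambda_\tau$, taken with a large multiple of its period, is $\varepsilon$-stable with $\lambda=\Lambda_\tau^*$ and $A=0$.

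Stable pairs always exist. Put $\eta=\varepsilon/50$, and choose $f_0$ of period $L_0\ge1/\eta$ with $\Lambda_\tau(f_0)\ge\Lambda_\tau^*-\eta$. Let $\lambda=\Lambda_\tau^*+\eta$ and $A=\eta L_0^2$. The penalized functional is at least $-5\eta L_0$ at $(f_0,L_0)$, and is always at most $-\eta L/2-A/L$. We may therefore restrict to $L\in[L_0/5,10L_0]$. After rescaling to period one, weak-$\star$ compactness gives a maximizer. It satisfies $L\ge1/(5\eta)$, $A/L^2\le25\eta$ and $\Lambda_\tau(f)\ge\lambda-50\eta$, as required.

From now on, $(f,L)$ is $\varepsilon$-stable and $\tau+\varepsilon$ is smaller than a suitable absolute constant.

\subsection{The jumps are separated}

Let $F=\mathsf E-\lambda\mathsf M$, $t=v'/(1+\tau v)$ and $h=-\varphi*(2t'+\tau t^2)-\tau\lambda$. Let $\zeta$ be $L$-periodic with $|f+\zeta|\le1$, and let $w=\varphi*\zeta$. Expanding and integrating by parts, we get the identity
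\begin{equation}\label{eq:flip}
F(f+\zeta)-F(f)=\int_0^Lh\zeta+\int_0^L\frac{(w'-\tau tw)^2}{1+\tau v+\tau w}.
\end{equation}
The left side is nonpositive, so $f=\operatorname{sign}h$ a.e.\ on $\{h\ne0\}$.

The function $h$ is real analytic. It is not identically zero, since otherwise every admissible $w$ would lie in the one-dimensional space of solutions of $w'=\tau tw$. Thus $f$ takes the values $\pm1$ and has finitely many jumps per period. It is not constant, as $\Lambda_\tau(f)>0$. Label its jumps $(x_j)_{j\in\Z}$ so that $f=(-1)^j$ on $(x_j,x_{j+1})$, and let $a_j=x_{j+1}-x_j$. Note that $h(x_j)=0$.

\begin{lem}\label{le:gap}
We have $a_j>1.7$ for every $j$.
\end{lem}

\begin{proof}
Suppose that $a=a_j\le1.7$. Let $\zeta$ reverse the sign of $f$ on $(x_j,x_{j+1})+L\Z$. Since $h$ vanishes at both ends of the interval,
\[
\Big|\int_0^Lh\zeta\Big|\le\frac{a^3}6\|h''\|_\infty,\qquad\|h''\|_\infty\le2\|G^{(4)}\|_1+O(\tau).
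\]
On the other hand, $w$ and $w'$ are $O(a)$ in $L^2(0,L)$, and
\[
\int_0^Lw'^2=4\sum_{k\in\Z}\big[2G(kL)-G(kL+a)-G(kL-a)\big]=8\big(G(0)-G(a)\big)+O(\varepsilon a^2).
\]
So \eqref{eq:flip} implies
\[
\frac{1-g(a)}{a^2}\le\frac{a}{24}\|g^{(4)}\|_1+O(\tau+\varepsilon).
\]
The left side decreases in $a$, and exceeds $0.178$ at $a=1.7$. The function $g'''(x)=x(6-x^2)g(x)/8$ has its extrema at $x^2=6\mp2\sqrt6$, with absolute values $0.4879\ldots$ and $0.1325\ldots$ The norm $\|g^{(4)}\|_1$ is four times their sum, which is less than $2.49$. The right side is thus at most $0.177+O(\tau+\varepsilon)$, a contradiction.
\end{proof}

\subsection{The equations for the gaps}

Since $v'=2\sum_i(-1)^i\varphi(\cdot-x_i)$, the energy $\mathsf E=\int_0^Lv't$ is the sum, over the jumps in one period, of
\[
e_i^\tau(a)=2(-1)^i\int_\R\varphi(y)\,t(x_i+y)\,dy .
\]
This formula makes sense for every sequence of gaps $a\in[1,\infty)^\Z$. Define $S_j^\tau(a)=\sum_{i\in\Z}\partial e_i^\tau/\partial a_j$; the bounds below show that the series converges.

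Changing one gap and all its periodic copies is an admissible variation of $(f,L)$. Stability therefore gives
\begin{equation}\label{eq:stress}
S_j^\tau(a)=\lambda\big(1+(-1)^j\tau\big)-A/L^2,\qquad j\in\Z .
\end{equation}
For $\tau=0$ we have $e_i^0=4\sum_l(-1)^{l-i}G(x_l-x_i)$. Hence $S_j^0=\frac2{\sqrt\pi}T_j$, where
\[
T_j(a)=\sum_{i\le j<l}(-1)^{l-i-1}\psi(x_l-x_i).
\]

We claim that, uniformly on $[1,\infty)^\Z$ and in $j$,
\begin{equation}\label{eq:pert}
|S_j^\tau-S_j^0|+\sum_k\Big|\frac{\partial(S_j^\tau-S_j^0)}{\partial a_k}\Big|=O(\tau).
\end{equation}
Indeed, with $\Phi$ the standard normal distribution function,
\[
v(x_i+y)=(-1)^i+2\sum_l(-1)^l\big[\Phi(y+x_i-x_l)-\mathbf 1_{l\le i}\big].
\]
The $l$-th term depends on $a_j$ only if $|l-i|\ge|j-i|$. Also $|x_l-x_i|\ge|l-i|$, and $\varphi,\varphi',\varphi''$ at $y-x$ are $O(e^{|y|-|x|})$. So the derivatives of $v(x_i+y)$ and $v'(x_i+y)$ in $a_j$ are $O(e^{|y|-|j-i|})$. Their second derivatives in $a_j,a_k$ are $O(e^{|y|-(|j-i|+|k-i|)/2})$.

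Now $t-v'=-\tau vv'/(1+\tau v)$. By the chain rule and integration against $\varphi(y)$, the first derivatives of $e_i^\tau-e_i^0$ are $O(\tau e^{-|j-i|})$, and its second derivatives are $O(\tau e^{-(|j-i|+|k-i|)/2})$. Summing over $i$ and $k$ proves \eqref{eq:pert}.

\begin{lem}\label{le:box}
We have $a_j\in[2.9,3.2]$ for every $j$. Moreover, for a given right-hand side, the system \eqref{eq:stress} has at most one solution in $[2.9,3.2]^\Z$.
\end{lem}

\begin{proof}
By \eqref{eq:range}, $\frac{\sqrt\pi}2\Lambda_0^*\in[0.264,0.327]$. So \eqref{eq:stress} and \eqref{eq:pert} give $T_j\in[0.26,0.33]$ for all $j$. The function $\psi$ decreases on $[\sqrt2,\infty)$ and is convex on $[\sqrt6,\infty)$. With $y_i=x_j-x_{j-i}$ and $z_l=x_{j+1+l}-x_{j+1}$,
\[
T_j=\sum_{i,l\ge0}(-1)^{i+l}\psi(a_j+y_i+z_l).
\]

Take first a smallest gap $a_j=a$. Grouping consecutive terms shows that the sum over $i,l\ge1$ is the integral of $\psi''(a+y+z)$ over a union of rectangles. There the argument is at least $3a>\sqrt6$, so this sum is nonnegative. The two alternating sums with exactly one index equal to zero are each at least $-\psi(2a)$. Hence $T_j\ge\psi(a)-2\psi(2a)$. We have
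\[
\psi(2)-2\psi(3.4)>0.35,\qquad\psi(2.5)-2\psi(4)>0.37,\qquad\psi(2.9)-2\psi(5)>0.334 .
\]
By monotonicity of $\psi$, these inequalities exclude $a\in[1.7,2]$, $a\in[2,2.5]$ and $a\in[2.5,2.9]$ respectively. With Lemma \ref{le:gap}, all the gaps exceed $2.9$.

For any $j$, the whole sum $T_j$ is the integral of $\psi''(a_j+y+z)$ over a subset of $[0,\infty)^2$. The integrand is now positive on this quadrant, so $T_j\le\psi(a_j)$. As $\psi(3.2)<0.25$, we get $a_j<3.2$.

We turn to uniqueness. On the box, the term $\psi(a_j)$ of $T_j$ has derivative at most $\psi'(3.2)<-0.31$. For $k\ge2$, there are $k$ terms $\psi(x_l-x_i)$ with $l-i=k$, each depending on $k$ gaps. The absolute values of all their derivatives sum to at most
\[
\sum_{k\ge2}k^2|\psi'(2.9k)|<0.015 .
\]
Suppose that two solutions are at distance $\delta>0$ in the supremum norm. Choose $j$ at which they differ by at least $\delta/2$, and integrate along the segment between them. By \eqref{eq:pert}, their values of $\frac{\sqrt\pi}2S_j^\tau$ differ by at least $(0.155-0.015-O(\tau))\delta>0$. This is a contradiction.
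\end{proof}

\subsection{Conclusion}

The system \eqref{eq:stress} is invariant under $j\mapsto j+2$. By Lemma \ref{le:box}, $a_{j+2}=a_j$ for all $j$. So every $\varepsilon$-stable function has just two alternating gap lengths, both in $[2.9,3.2]$. Letting $\varepsilon\to0$ and using compactness of $[2.9,3.2]^2$, we obtain a maximizer of $\Lambda_\tau$ of this form. All maximizers solve \eqref{eq:stress} with $\lambda=\Lambda^*_\tau$ and $A=0$, so they coincide up to translation.

For $\tau=0$, the system is also invariant under $j\mapsto j+1$. The maximizer is then a square wave $\operatorname{sign}\sin(\omega x)$, for which
\[
\Lambda_0=\frac{8\omega^2}{\pi^2}\sum_{k=1,3,5,\dots}e^{-k^2\omega^2}.
\]
Thus $\Lambda_0^*=c_*$ and $\cJ_1(\alpha)=\tau^2(c_*+O(\tau))$.

As $\tau\to0$, every limit point of the optimal pair of gaps maximizes $\Lambda_0$, so both gaps tend to $\pi/\omega_*$. The limit of $\Pi_1$ follows from $\cJ_1^{\rm int}(\alpha)\sim\alpha^2/(2\pi)$, which is part of Theorem \ref{th:price}. \qed

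\end{document}
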